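\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\mA{{\bm A}}\def\mG{{\bm G}}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\ve{{\bm e}}
\def\vg{{\bm g}}\def\vr{{\bm r}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\vzero{{\bm 0}}
\def\eps{\varepsilon}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}

\title{A Sharp Worst-Case Threshold of One Third\\ for Weighted Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine a sharp limit on the error correction that randomized Kaczmarz can achieve by down-weighting large residuals. Let $\gamma_j$ be the largest share of $\|\mA\vy\|_1$ that $j$ entries of a vector $\mA\vy$ can carry. Least absolute deviations corrects all patterns of $k$ errors exactly when $\gamma_k<1/2$. For weighted Kaczmarz, the worst-case constant is $1/3$. If $\gamma_{3k}<1/3$, an explicit non-increasing weighting function, given $k$ and a lower bound on the margin, converges linearly with no horizon. For every $\gamma>1/3$, we construct systems in three unknowns with $\gamma_{3k}\le\gamma$ on which every non-increasing rule, started at the origin, needs time exponential in the squared condition number to halve the error. This holds even for one corrupted equation and a rule that knows the solution. We also consider the normalized smallest singular value $\nu$ of submatrices with about half the rows. In terms of $\nu$ alone, and up to logarithmic factors, the best non-increasing weights tolerate a corruption fraction of order $\nu$ in polynomial time. The median threshold and four recently proposed exponential weights tolerate at most order $\nu^2$.
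\end{abstract}

\section{Introduction}

Kaczmarz methods solve a tall linear system by projecting onto one equation at a time. On a consistent system, a random choice of equations gives linear convergence in expectation~\cite{SV}. One grossly wrong measurement can destroy this guarantee, because the method eventually projects onto it.

We consider $\vb=\mA\vx^*+\vc$, where $\mA\in\R^{m\times n}$ and the unknown vector $\vc$ has at most $k$ nonzero entries of arbitrary size. Quantile randomized Kaczmarz (QRK)~\cite{HNRS,St} protects the iteration by ignoring the equations with the largest residuals. Chen, Cheng, He, Kryshchenko, Chi, Ma and Haddock~\cite{GWRK} place QRK in a larger framework, generalized weighted randomized Kaczmarz (GWRK), and analyze non-increasing weighting functions of the residual. Their one horizon-free guarantee concerns thresholds and needs a condition on singular values of row submatrices. They list the restrictiveness of this condition as a problem for future work.

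The framework leaves much freedom in the weights, so we ask: \emph{How much corruption can the best non-increasing weighting function correct in polynomial time?} We give lower bounds that apply to all such functions, together with weights that match them. The rest of this section fixes notation (Section~\ref{sec:notation}), lists the results (Section~\ref{sec:contrib}) and compares them with earlier work (Section~\ref{sec:related}).

\subsection{Notation}\label{sec:notation}

The matrix $\mA$ has full column rank and nonzero rows $\va_i^\top$. It is \emph{row-normalized} if $\|\va_i\|=1$ for all $i$, where $\|\cdot\|$ is the Euclidean norm. We write $C=\operatorname{supp}(\vc)$, assume $|C|\le k$, and set $\beta=k/m$. Rows outside $C$ are \emph{clean}. The error and residual of an iterate are $\ve^{(t)}=\vx^{(t)}-\vx^*$ and $\vr^{(t)}=\mA\ve^{(t)}-\vc$. Expectation given the first $t-1$ steps is $\E_{t-1}$. The \emph{halving time} is
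\[
T_{1/2}=\inf\{t:\|\ve^{(t)}\|\le\tfrac12\|\ve^{(0)}\|\}.
\]
Let $\|\vz\|_{(j)}$ be the sum of the $j$ largest entries of $|\vz|$, and define
\[
\gamma_j=\max_{\vy\ne\vzero}\frac{\|\mA\vy\|_{(j)}}{\|\mA\vy\|_1},
\qquad
\mu=\min_{\|\vy\|=1}\frac{\|\mA\vy\|_1}{\sqrt m\,\|\mA\|_F}.
\]
The number $\mu$ is an $\ell_1$ analogue of the inverse condition number $s_{\min}(\mA)/\|\mA\|_F$. For row-normalized $\mA$, even $m$ and $k<m/2$, we also use
\[
\nu=\frac1{\sqrt m}\ \min_{|S|=m/2-k}\ \min_{\|\vy\|=1}\|\mA_S\vy\|,
\qquad
K=\frac{s_{\max}(\mA)}{\sqrt m\,\nu},
\]
where $\mA_S$ consists of the rows in $S$. If $\nu>0$, then $1\le K\le1/\nu$. The median of $m$ numbers is the $(m/2)$th smallest. We write $Q$ for the median of the $|r_i|$, MAD for the median of the numbers $\bigl||r_i|-Q\bigr|$, and $\sigma=1.4826\,\mathrm{MAD}$.

\subsection{Contributions}\label{sec:contrib}

\begin{enumerate}
\item \textbf{A lower bound for all non-increasing weights.} For each $\gamma>1/3$, Theorem~\ref{thm:lower} gives systems with $\gamma_{3k}\le\gamma$ and arbitrarily small $\mu$ on which every non-increasing rule, started at the origin, needs $\exp(\Omega(\mu^{-2}))$ steps. The corruption is fixed in advance, and the rule may know it.

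\item \textbf{Weights that attain the threshold.} If $\gamma_{3k}\le\gamma<1/3$, a twice-clipped inverse weight that is given $k$ and $\gamma$ contracts the expected squared error by a factor $1-(1-3\gamma)^2\mu^2/4$ per step (Theorem~\ref{thm:upper}). On sufficiently tall Gaussian matrices with any positive definite covariance, it corrects $8\%$ adversarial corruption at the classical Kaczmarz rate, up to a constant (Corollary~\ref{cor:gauss}).

\item \textbf{A quadratic improvement of the singular value conditions.} For row-normalized matrices, the guarantees for QRK at the median need $\beta\lesssim\nu/K$~\cite{GWRK} or $\beta\lesssim K^{-4}$~\cite{St}. The parameter-free weight $\min\{1,Q^2/r^2\}$ needs only $\beta\lesssim\nu$ or $\beta\lesssim K^{-2}$ (Theorem~\ref{thm:median}). In the worst case and up to logarithmic factors, no non-increasing rule improves on $\beta\lesssim\nu$, while the median threshold and the four exponential weights of~\cite{GWRK} need $\beta\lesssim\nu^2$ (Theorem~\ref{thm:planar}).
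\end{enumerate}

\subsection{Related Work}\label{sec:related}

\subsubsection{Weighted randomized Kaczmarz methods}

Strohmer and Vershynin~\cite{SV} proved that, on a consistent system, sampling row $i$ with probability proportional to $\|\va_i\|^2$ gives
\begin{equation}\label{eq:SV}
\E\|\ve^{(t)}\|^2\le\bigl(1-s_{\min}^2(\mA)/\|\mA\|_F^2\bigr)^t\|\ve^{(0)}\|^2.
\end{equation}
Steinerberger~\cite{StW} studied the weights $|r_i|^q$ as a way to accelerate this. GWRK~\cite{GWRK} samples row $i$ with probability proportional to $f(|r_i|)$, where $f$ may depend on all the residual magnitudes. Its three families are thresholds, inverse powers, and the exponential weights
\begin{equation}\label{eq:exp}
f(r)=\exp(-r^2/\xi),\qquad \xi\in\{Q,\ Q^2,\ \sigma,\ \sigma^2\}.
\end{equation}

\subsubsection{Quantile randomized Kaczmarz methods}

QRK was introduced and analyzed for random matrices in~\cite{HNRS}. Steinerberger~\cite{St} gave a deterministic sufficient condition, which at the median has the form $\sqrt\beta\lesssim K^{-2}$. A condition of this type also underlies the recent analysis of averaged QRK in~\cite{SR}. At the median, the condition in~\cite[Corollary 4]{GWRK} has the form $\beta\lesssim\nu/K$, so it always holds when $\beta$ is a small multiple of $\nu^2$. Our upper bounds start from the same one-step expansion of the error as these works.

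For rows uniform on the sphere, \cite{St} obtains $\beta\approx0.0056$ under a random matrix heuristic, and~\cite{BCCMNW} obtains $\beta\approx0.069$ in a streaming model with Massart noise. The closest lower bound we know is that of Cai, Chen, Ma and Wu~\cite{CCMW}, who show that QRK fails if its quantile is estimated from too small a subsample. Our lower bounds allow the rule to see every residual.

\subsubsection{Robust regression techniques}

Least absolute deviations (LAD) recovers $\vx^*$ from every $k$-sparse corruption if and only if $\gamma_k<1/2$. This is the null space property of compressed sensing, called the range space property in~\cite[Proposition 2]{PKV}. Peng, K\"ummerle and Vidal~\cite[Theorem 1]{PKV}, building on~\cite{KMS}, prove that iteratively reweighted least squares (IRLS) converges linearly when $\gamma_k<3/7$. Their weights are $1/\max\{|r_i|,L\}$, with $L$ set by a trimmed $\ell_1$ norm of the residual. We borrow this lower clipping. We add a second clipping at large residuals, because a sampled equation is enforced in full however small its weight is.

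\section{A sharp threshold for weighted sampling}

A \emph{sampling rule} chooses, before each step, numbers $p_i\ge0$ with $\sum_ip_i\le1$. With probability $p_i$ the iterate $\vx$ is replaced by $\vx-r_i\va_i/\|\va_i\|^2$, and with the remaining probability it stays in place. The $p_i$ may depend on $\mA$, $\vx^*$, $\vc$, the history and auxiliary randomness. For $q\ge0$, we call the rule \emph{$q$-regular} if, at every step,
\begin{equation}\label{eq:regular}
p_i\ge\bigl(|r_i|/|r_j|\bigr)^q\,p_j\qquad\text{whenever }0<|r_i|\le|r_j|.
\end{equation}
A $0$-regular rule is called \emph{non-increasing}. This class contains all three families of~\cite{GWRK}, with any adaptive choice of parameters, and QRK with full or subsampled quantiles. The weights $|r_i|^q$ are $q$-regular.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\gamma>1/3$, $q\ge0$ and an integer $\ell\ge1$. There are an integer $M$ and constants $\kappa,\eps_0>0$ with the following property. For every $k\ge1$ and $0<\eps\le\eps_0$, there is a row-normalized system with $n=3$, $m=(3M+1)k$ and $|C|=k$ such that
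\[
\gamma_{\ell k}\le\gamma,\qquad \eps/4\le\mu\le2\eps,
\]
and every $q$-regular rule started at $\vx^{(0)}=\vzero$ satisfies
\[
\P(T_{1/2}\le T)\le T\exp(-\kappa/\eps^2)\qquad\text{for all }T\ge1.
\]
\end{theorem}

Algorithm~\ref{alg} matches this bound. For row-normalized matrices it is GWRK with a non-increasing weighting function.

\begin{algorithm}[H]
\caption{GWRK with twice-clipped inverse weights}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $\mA$, $\vb$, $\vx^{(0)}$, sparsity bound $k$, margin $\eta>0$
\For{$t=1,2,\dots$}
\State $\vr=\mA\vx^{(t-1)}-\vb$
\State $U=$ the $(2k)$th largest entry of $|\vr|$;\quad $R=\|\vr\|_1-\|\vr\|_{(2k)}$;\quad $L=\eta R/m$
\State If $R=0$, keep the current iterate from now on
\State $f(r)=\min\{1/L,\ 1/r,\ U/r^2\}$, with $f(0)=1/L$
\State Sample $i$ with probability proportional to $\|\va_i\|^2f(|r_i|)$
\State $\vx^{(t)}=\vx^{(t-1)}-r_i\va_i/\|\va_i\|^2$
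\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $1\le k\le m/3$ and $|C|\le k$. Suppose that $\delta:=1-2\gamma_k-\gamma_{3k}>0$, which holds whenever $\gamma_{3k}<1/3$. If $0<\eta\le\delta$, then from every starting point Algorithm~\ref{alg} satisfies
\[
\E\|\ve^{(t)}\|^2\le\Bigl(1-\frac{\eta\delta\mu^2}{4}\Bigr)^t\|\ve^{(0)}\|^2.
\]
\end{theorem}

\begin{remark}
Take $\ell=3$. Over row-normalized matrices with $\gamma_{3k}\le\gamma$, the worst-case halving time of the best non-increasing rule is $O(\mu^{-2})$ if $\gamma<1/3$ and $\exp(\Omega(\mu^{-2}))$ if $\gamma>1/3$. Since $\ell$ is arbitrary, imposing the condition at a higher order $\ell k$ does not raise the constant. For $\gamma<3/7$, both LAD and IRLS solve the hard systems.
\end{remark}

\begin{remark}
The source of the constant is visible in one step. With $\vg=\mA\ve$, a projection onto row $i$ changes $\|\ve\|^2$ by $(r_i^2-2r_ig_i)/\|\va_i\|^2$. Sampling with $p_i\propto\|\va_i\|^2f(|r_i|)$ therefore gives
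\begin{equation}\label{eq:step}
\E_{t-1}\|\ve^{(t)}\|^2-\|\ve^{(t-1)}\|^2=\frac{D}{\sum_i\|\va_i\|^2f(|r_i|)},
\qquad D:=\sum_if(|r_i|)(r_i^2-2r_ig_i).
\end{equation}
At a common residual magnitude $r$, a clean row removes $r|g_i|$, while a corrupted row can add $r^2+2r|g_i|$. Corrupted $\ell_1$ mass thus counts at least twice. The work in Theorem~\ref{thm:lower} is to make one fixed corruption vector sustain this imbalance against every rule.
\end{remark}

\begin{remark}\label{rem:knowledge}
An input such as $k$ cannot be dropped from Theorem~\ref{thm:upper} if the probabilities are a fixed function of $|\vr|$. Consider two systems whose rows are $(1,0)$ or $(0,1)$. In the first, exactly the first $j$ rows are $(1,0)$, $\vc=\vzero$ and $\ve^{(0)}=(1,0)$. In the second, exactly the first $m/2$ rows are $(1,0)$, the first $j$ have $c_i=1$, and $\ve^{(0)}=\vzero$. For $1\ll j\ll m$, the respective constants $\gamma_3\le3/j$ and $\gamma_{3j}\le6j/m$ are small, and the initial vectors $|\vr|$ coincide. If the first $j$ rows get probability zero there, the rule never moves on the first system. Otherwise, on the second system the error stays in $\{\vzero,(1,0)\}$ and leaves $\vzero$ with a fixed positive probability at each visit, so almost surely it does not tend to $\vzero$.
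\end{remark}

We prove the lower bound first. In the construction, two nearly parallel clean planes move the iterate slowly toward $\vx^*$, and a corrupted plane pushes it back. A third clean plane restores the corrupted residual after each push without undoing the push.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the system.} Choose $\lambda\in(1,2]$ with $\lambda/(2+\lambda)<\gamma$. Choose $\zeta\in(0,1/4)$ so small that $\omega:=(1-2\zeta)^q$ satisfies $2\omega>1$ and $\omega\lambda(1-3\zeta)>1$. Then choose an integer $M\ge4/\zeta$ with
\begin{equation}\label{eq:M}
\frac{\lambda}{2+\lambda}+\frac\ell M\le\gamma,
\qquad
\frac\omega M\bigl(\lambda M(1-3\zeta)-2\bigr)>1.
\end{equation}
Put $\rho=\lambda M\eps$, and take $\eps_0$ small enough that $\rho^2\le\zeta/2$. Write $\bar\eps=\sqrt{1-\eps^2}$ and $\bar\rho=\sqrt{1-\rho^2}$. Both $\bar\eps^2$ and $\bar\rho$ are at least $1-\zeta/2$. The clean rows are $Mk$ copies of each of
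\[
\va_+=(\eps,\bar\eps,0),\qquad \va_-=(\eps,-\bar\eps,0),\qquad \va_0=(0,0,1).
\]
The corrupted rows are $k$ copies of $\va_c=(\rho,0,\bar\rho)$, each with $c_i=\rho$. Set $\vx^*=(-1,\eps/\bar\eps,0)$, so that $\ve^{(0)}=(1,-\eps/\bar\eps,0)$.

\emph{Step 2: its parameters.} For $\vy=(x,z,w)$, the clean and corrupted parts of $\|\mA\vy\|_1$ are
\[
G_0=Mk\bigl(2\max\{\eps|x|,\bar\eps|z|\}+|w|\bigr),
\qquad
G_1=k|\rho x+\bar\rho w|\le\frac\lambda2G_0.
\]
Each clean entry of $\mA\vy$ is repeated $Mk$ times, so its magnitude is at most $G_0/(Mk)$. Hence
\[
\frac{\|\mA\vy\|_{(\ell k)}}{\|\mA\vy\|_1}\le\frac{G_1+\ell G_0/M}{G_0+G_1}\le\frac\lambda{2+\lambda}+\frac\ell M\le\gamma.
\]
Since $G_0\ge Mk\eps\|\vy\|$ and $m\le4Mk$, we have $\mu\ge\eps/4$. Taking $\vy=(1,0,0)$ gives $\mu\le2\eps$.

\emph{Step 3: the dynamics.} Write the error as $(1-d,z,w)$, and define $u$ and $v$ by
\[
\bar\eps|z|=\eps(1-u),\qquad \bar\rho w=\rho v.
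\]
Initially $d=u=v=0$. We show by induction that
\begin{equation}\label{eq:order}
0\le v\le d\le u<1.
\end{equation}
The residuals of $\va_+$ and $\va_-$ are $\eps(1-d)\pm\eps(1-u)$, in some order. Call the family with the smaller residual \emph{near} and the other \emph{far}. A projection increases $d$ by the residual times the first entry of the row, and it makes that residual zero. With
\[
Z=(1-\eps^2)d+\eps^2u,
\]
the four kinds of step act as follows. A superscript $+$ marks a new value, and $u$ and $v$ are unchanged unless listed.
\[
\begin{array}{llll}
\toprule
\text{Row}&\text{Residual}&\text{Update}&Z^+-Z\\
\midrule
\text{near}&\eps(u-d)&u^+=d^+=d+\eps^2(u-d)&0\\
\text{far}&\eps(2-u-d)&u^+=d^+=d+\eps^2(2-u-d)&2\eps^2(1-u)\\
\va_0&r_0=\rho v/\bar\rho&v^+=0,\quad d^+=d&0\\
\va_c&r_c=-\rho(d-v)&v^+=d^+=d-\rho^2(d-v)&-\bar\eps^2\rho^2(d-v)\\
\bottomrule
\end{array}
\]
Near and far steps give $d\le d^+\le d+2\eps^2(1-d)<1$, and corrupted steps give $v\le d^+\le d$. So every step preserves~\eqref{eq:order}. The table also shows that $u$ is always a present or past value of $d$, that a step raises $d$ by at most $2\eps^2$, and that $d\le Z\le d+\eps^2$.

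\emph{Step 4: a barrier.} Define $d_1<d_2$ by
\[
\rho d_1=2\eps(1-2\zeta),\qquad \rho d_2=2\eps(1-\zeta).
\]
These numbers do not depend on $\eps$, and $d_2\le2/M\le\zeta/2$. Let $\tau$ be the first time at which $d>d_2$. Consider a time before $\tau$ at which $d\ge d_1$. Then $u\le d_2$, so the far residual lies in $[2\eps(1-\zeta/2),\,2\eps]$, while
\[
\max\{|r_0|,|r_c|\}\le\frac{\rho d_2}{\bar\rho}\le\frac{2\eps(1-\zeta)}{1-\zeta/2}\le2\eps(1-\zeta/2).
\]
Let $P$, $P_0$ and $P_c$ be the total probabilities of the far rows, the copies of $\va_0$ and the copies of $\va_c$. Summing~\eqref{eq:regular} over pairs of rows gives
\begin{equation}\label{eq:probs}
P_0\ge\Bigl(\frac{|r_0|}{2\eps}\Bigr)^qP\quad\text{if }r_0\ne0,
\qquad
P_c\ge\Bigl(\frac{|r_c|}{2\eps}\Bigr)^q\frac PM\quad\text{if }r_c\ne0.
\end{equation}
Put $B=2+2^{q+1}M$ and define the potential
\[
V=\frac Z{2\eps^2}+h,\qquad
h=\begin{cases}0&\text{if }v=0,\\ B&\text{if }0<v<d_1\le d,\\ 2&\text{otherwise.}\end{cases}
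\]
At the time under consideration, near and far steps leave $h$ unchanged. So a near step preserves $V$, and a far step raises it by at most $1$. A step on $\va_0$ gives $h^+=0$. A step on $\va_c$ gives $v^+=d^+$, and hence $h^+\le2$. There are three cases.
\begin{itemize}
\item Suppose $v=0$. Then $|r_c|\ge\rho d_1$, so $P_c\ge\omega P/M$ by~\eqref{eq:probs}. A step on $\va_0$ changes nothing. A step on $\va_c$ lowers $V$ by at least
\[
\frac{\bar\eps^2\rho^2d_1}{2\eps^2}-2=\bar\eps^2\lambda M(1-2\zeta)-2\ge\lambda M(1-3\zeta)-2.
\]
\item Suppose $v\ge d_1$. Then $|r_0|\ge\rho d_1$, so $P_0\ge\omega P$. A step on $\va_0$ lowers $V$ by $2$, and a step on $\va_c$ does not raise it.
\item Suppose $0<v<d_1$. Since $|r_0|+|r_c|\ge\rho d_1$, one of the two is at least $\rho d_1/2$, so $P_0+P_c\ge2^{-q}\omega P/M$. Either step lowers $V$ by at least $B-2=2^{q+1}M$.
\end{itemize}
In each case only a far step can raise $V$, and with probability at least $aP$ the potential falls by at least $H$, where $(a,H)$ is one of
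\[
\Bigl(\frac\omega M,\ \lambda M(1-3\zeta)-2\Bigr),\qquad(\omega,\ 2),\qquad\Bigl(\frac{\omega}{2^qM},\ 2^{q+1}M\Bigr).
\]
All three pairs have $aH>1$, by~\eqref{eq:M} and $2\omega>1$. Comparing derivatives at zero, we find $\alpha>0$, independent of $\eps$ and $k$, with $e^\alpha-1\le a(1-e^{-\alpha H})$ for all three. Conditionally on the past,
\begin{equation}\label{eq:super}
\E\,e^{\alpha(V^+-V)}\le1+P(e^\alpha-1)-aP(1-e^{-\alpha H})\le1.
\end{equation}

\emph{Step 5: crossing the barrier.} We finish with a standard drift argument (compare~\cite{Hajek}). Decrease $\eps_0$ so that $2\eps^2<d_2-d_1$. Suppose $\tau\le T$, and let $s$ be the first time such that $d\ge d_1$ throughout $[s,\tau]$. Then $1\le s<\tau$, at time $s$ we have $d\in[d_1,d_1+2\eps^2]$, and $d$ next leaves $[d_1,d_2]$ through the top.

Fix $s$, and condition on any history with $s<\tau$ and $d\in[d_1,d_1+2\eps^2]$ at time $s$. By~\eqref{eq:super}, the process $e^{\alpha V}$, stopped when $d$ leaves $[d_1,d_2]$, is a nonnegative supermartingale. At time $s$ we have $V\le d_1/(2\eps^2)+B+2$, and on exit through the top we have $V\ge d_2/(2\eps^2)$. By the maximal inequality, this exit has probability at most
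\[
\exp\Bigl(-\alpha\Bigl(\frac{d_2-d_1}{2\eps^2}-B-2\Bigr)\Bigr)\le e^{-\kappa/\eps^2},
\qquad\kappa:=\frac{\alpha(d_2-d_1)}4,
\]
once $\eps_0$ is small enough. A union bound over $s$ gives $\P(\tau\le T)\le Te^{-\kappa/\eps^2}$. Before $\tau$ we have $\|\ve\|\ge1-d_2\ge7/8>\|\ve^{(0)}\|/2$, so $T_{1/2}\ge\tau$.
\end{proof}

\begin{remark}
The exponent $\eps^{-2}$ is the right one for these systems. Under uniform sampling, the first $J=\lceil4/\eps^2\rceil$ rows are all clean with probability $(1-\beta)^J$. For the clean subsystem, the factor in~\eqref{eq:SV} is $1-2\eps^2/3$. Markov's inequality then gives $\P(T_{1/2}\le J)\ge(1-\beta)^J/2$. So here a regular rule can beat a lucky run of uniform sampling only in the constant in the exponent.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an iterate, and let $\vg=\mA\ve$ and $G=\|\vg\|_1$. The sum $R$ includes at least $m-3k$ clean residual magnitudes, and $r_i=g_i$ on clean rows. Also $\gamma_{3k}\le3\gamma_k$, so $\delta>0$ forces $\gamma_{3k}<3/5$. Therefore
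\begin{equation}\label{eq:R}
R\ge(1-\gamma_{3k})G\ge\tfrac25G.
\end{equation}
If $R=0$, then $\ve=\vzero$ and the algorithm stays at $\vx^*$. Assume $R>0$, and put $\bar r_i=\min\{|r_i|,U\}$. Then $\sum_i\bar r_i=R+2kU$ and $\sum_{i\in C}\bar r_i\le kU$, so
\begin{equation}\label{eq:clip}
\sum_{i\notin C}\bar r_i-\sum_{i\in C}\bar r_i\ge R.
\end{equation}

We now bound the terms of $D$ in~\eqref{eq:step}. Since $r^2/L\ge r-L/4$, a clean row contributes
\[
-f(|r_i|)r_i^2=-\min\{r_i^2/L,\ |r_i|,\ U\}\le-\bar r_i+L/4.
\]
Since $f(r)r^2\le\min\{r,U\}$ and $f(r)r\le1$, a corrupted row contributes at most $\bar r_i+2|g_i|$. Summing, and using~\eqref{eq:clip}, \eqref{eq:R} and $mL=\eta R$, we obtain
\[
D\le-\Bigl(1-\frac\eta4\Bigr)R+2\gamma_kG\le-\Bigl(\delta-\frac\eta4\Bigr)G\le-\frac34\delta G.
\]
The denominator in~\eqref{eq:step} is at most $\|\mA\|_F^2/L$, and $L\ge2\eta G/(5m)$. Hence the expected squared error falls by at least
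\[
\frac3{10}\,\frac{\eta\delta\,G^2}{m\|\mA\|_F^2}\ge\frac{\eta\delta\mu^2}4\|\ve\|^2.
\]
The tower property completes the proof.
\end{proof}

\subsection{Special Cases}

We next turn to the singular value conditions used in~\cite{GWRK,St}, and then to Gaussian matrices. Table~\ref{tab} collects the worst-case limits for convergence in polynomial time.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Weighting type}&\textbf{Threshold for $\gamma_{3k}$}&\textbf{Tolerable $\beta$ in terms of $\nu$}\\
\midrule
Median threshold (QRK)&$0$&$\nu^2$\\
Exponential weights~\eqref{eq:exp}&$0$&at most $\nu^2$\\
Best non-increasing weights&$1/3$&$\nu$\\
\bottomrule
\end{tabular}
\caption{Worst case over row-normalized matrices. The last column is up to constants and logarithmic factors. That $\beta\lesssim\nu^2$ suffices for the median threshold is due to~\cite{GWRK}.}
\label{tab}
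\end{table}

\subsubsection{Inverse-Square Weighting Functions}

When $\nu>0$, both clipping levels can be placed at the median. The resulting weight needs no information about the corruption.

\begin{theorem}[Parameter-free convergence]\label{thm:median}
Let $\mA$ be row-normalized, with $m$ even and $\nu>0$. Suppose that
\[
\beta\le\max\Bigl\{\frac\nu{12},\ \frac1{144K^2}\Bigr\}.
\]
Then GWRK with $f(r)=\min\{1,Q^2/r^2\}$, stopped if $Q=0$, satisfies $\E\|\ve^{(t)}\|^2\le(1-\nu^2/3)^t\|\ve^{(0)}\|^2$.
\end{theorem}

\begin{proof}
At least $m/2-k$ clean residuals have magnitude at most $Q$. As in~\cite[Remark 7]{GWRK}, this gives $Q^2\ge2\nu^2\|\ve\|^2$. In particular $Q=0$ only at $\vx^*$, so assume $Q>0$.

At least $m/2-k$ clean residuals have magnitude at least $Q$, and each contributes $-Q^2$ to $D$ in~\eqref{eq:step}. The other clean terms are nonpositive. A corrupted row contributes at most $Q^2+2Q|g_i|$, and
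\[
\sum_{i\in C}|g_i|\le\min\{k,\ \sqrt k\,s_{\max}(\mA)\}\|\ve\|
=m\min\{\beta,\ \sqrt\beta K\nu\}\|\ve\|\le\frac{m\nu\|\ve\|}{12}\le\frac{mQ}{16}.
\]
The hypothesis implies $\beta\le1/12$, so $D\le-(m/2-2k)Q^2+mQ^2/8\le-mQ^2/5$. The denominator in~\eqref{eq:step} is at most $m$. Thus the expected squared error falls by at least $2\nu^2\|\ve\|^2/5$.
\end{proof}

\subsubsection{Thresholded and Exponential Weighting Functions}

The matrices of Theorem~\ref{thm:lower} have $\nu=0$, so they do not limit guarantees stated in terms of $\nu$. The next two systems do.

\begin{theorem}[Limits in terms of $\nu$]\label{thm:planar}
Let $m$ be a multiple of $4$, let $1\le k\le m/8$, and let $0<\eps\le1/256$. There are two row-normalized $m\times2$ systems with $|C|=k$ and $\eps/6\le\nu\le\eps$ for which the following hold, with $\vx^{(0)}=\vzero$ and for all $T\ge1$.
\begin{enumerate}
\item[(a)] On the first system, every non-increasing rule has $\P(T_{1/2}\le T)\le2Te^{-\beta/(96\eps)}$.
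\item[(b)] The second system has $\mu\ge1/4$ and $\gamma_j\le4j/m$ for all $j$. On it, the threshold $f(r)=\mathbf 1_{\{r\le Q\}}$ has $\P(T_{1/2}\le T)\le Te^{-\beta/(96\eps^2)}$.
\item[(c)] On the second system, each weight in~\eqref{eq:exp} has $\P(T_{1/2}\le T)\le3Te^{-\sqrt\beta/(256\eps)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) rules out time polynomial in $1/\nu$ once $\beta\ge\nu\log^2(1/\nu)$. Parts (b) and (c) do so once $\beta\ge\nu^2\log^4(1/\nu)$. Thus no sharper analysis can substantially improve~\cite[Corollary 4]{GWRK} at the median in terms of $\nu$ alone, but a different weight can. On the second system with $\beta\asymp\nu^{3/2}$, Theorem~\ref{thm:median} halves the error in $O(\nu^{-2})$ steps, while the median threshold and the weights~\eqref{eq:exp} need $\exp(\Omega(\nu^{-1/4}))$. For $\beta\le1/40$, Algorithm~\ref{alg} with $\eta=1/2$ contracts there by $255/256$ per step, whatever $\eps$ is.
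\end{remark}

\begin{proof}
Let $\va(\phi)=(\sin\phi,\cos\phi)$. Both systems contain $m/4-k$ copies of $\va(0)$, $m/4$ copies of $\va(\eps)$, and $k$ corrupted copies of $(1,0)$ with $c_i=1$. The first also contains $m/4$ copies each of $\va(2\eps)$ and $\va(3\eps)$. The second instead contains $m/4$ copies each of $\va(\pi/4)$ and $\va(-\pi/4)$, which we call \emph{steep}. All other clean rows are \emph{flat}. Set $\vx^*=(-1,0)$ and write $\ve=(x,z)$, so that $\ve^{(0)}=(1,0)$.

In each system the five row directions make pairwise angles of at least $\eps$. A unit vector therefore has inner product smaller than $\sin(\eps/2)$ in magnitude with at most one of them. Any $m/2-k$ rows include at least $m/8$ from the other four directions, so $\nu\ge\sin(\eps/2)/\sqrt8\ge\eps/6$. Testing the copies of $\va(0)$ and $\va(\eps)$ against $(1,0)$ gives $\nu\le\eps$. In the second system the steep rows alone give $\|\mA\vy\|_1\ge m\|\vy\|/4$, which proves the bounds on $\mu$ and $\gamma_j$.

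A corrupted step sets $x=1$ and preserves $z$. A flat step does not increase $\|\ve\|$ and ends with $|z|\le3\eps\|\ve\|$. By induction, until a steep row is used,
\[
|z|\le4\eps,\qquad\|\ve\|\le\sqrt{1+16\eps^2}\le4/3.
\]
During this time each flat residual has magnitude at most $8\eps$, and each flat step changes $x$ by at most $24\eps^2$.

\emph{Part (a).} Let $\tau$ be the first time with $|1-x|>\eps/2$. Then $T_{1/2}\ge\tau$. Call a clean step with nonzero residual a \emph{move}. If $\tau\le T$, let $s<\tau$ be the last time before $\tau$ with $x=1$. Between $s$ and $\tau$ there are at least $1/(48\eps)$ moves and no corrupted step.

At every time strictly between $s$ and $\tau$, the iterate lies on a clean line and $0<|1-x|\le\eps/2$. In any such state, every nonzero clean residual has magnitude at least $\|\ve\|\sin\eps\ge\eps/2$. By~\eqref{eq:regular}, a corrupted step is then at least $\beta$ times as likely as a move. So the probability of $J$ moves from such states before the next corrupted step is at most $(1+\beta)^{-J}$. A union bound over $s$ gives
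\[
\P(\tau\le T)\le T(1+\beta)^{1-1/(48\eps)}\le2Te^{-\beta/(96\eps)}.
\]

\emph{Setup for (b) and (c).} Given $\Delta\in[32\eps,1/8]$, let $\tau$ be the first time at which $|1-x|>\Delta$ or a steep row has been used. Again $T_{1/2}\ge\tau$. Before $\tau$, the $m/2$ steep residuals have magnitude at least $(7/8-4\eps)/\sqrt2\ge1/2$. The other $m/2$ have magnitude at most $\Delta$, and $Q$ is the largest of these.

\emph{Part (b).} Take $\Delta=1/8$. Before $\tau$ the rule is uniform on the rows that are not steep, so each step is corrupted with probability $2\beta$. Reaching $\tau$ requires at least $1/(192\eps^2)$ consecutive flat steps. A union bound over the start of this run gives the claim.

\emph{Part (c).} Take $\Delta=32\eps/\sqrt\beta$. If $\Delta>1/8$, the claimed bound exceeds $1$, so assume $\Delta\le1/8$. Before $\tau$ we have $Q>0$, because the three lines that are not steep have no common point. The iterate lies on one of these lines, so fewer than $m/2$ residual magnitudes equal $Q$. Thus $0<\mathrm{MAD}\le Q\le\Delta$, and all four scales satisfy $0<\xi\le3\Delta/2$. There are as many steep rows as other rows, so comparing their weights shows that the next row is steep with probability at most
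\[
\exp\Bigl(-\frac{1/4-1/64}{3\Delta/2}\Bigr)\le e^{-1/(7\Delta)}.
\]

Suppose in addition that $\Delta/2\le|1-x|\le\Delta$. Then $Q=|1-x|$, and every flat residual has magnitude at most $8\eps\le Q/2$. Every clean residual magnitude therefore differs from $Q$ by at least $Q/2$. Hence $\mathrm{MAD}\ge Q/2$, and $\xi\ge Q^2/2$ for all four scales. Each corrupted row has weight at least $e^{-2}$, so the next step is corrupted with probability at least $\beta/8$.

Reaching $\tau$ without a steep row requires at least $\Delta/(48\eps^2)-1$ consecutive flat steps that start in this range. Therefore
\[
\P(\tau\le T)\le Te^{-1/(7\Delta)}+2Te^{-\beta\Delta/(384\eps^2)}
=Te^{-\sqrt\beta/(224\eps)}+2Te^{-\sqrt\beta/(12\eps)},
\]
which implies the claim.
\end{proof}

\subsubsection{Gaussian Matrices}

The constants $\gamma_j$ depend only on the range of $\mA$. So, unlike conditions involving $\nu$ or $K$, the hypothesis of Theorem~\ref{thm:upper} is unaffected by an ill-conditioned change of variables.

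\begin{corollary}\label{cor:gauss}
There are absolute constants $C_0,\kappa_0>0$ with the following property. Let the rows of $\mA$ be independent $\mathcal N(\vzero,\bm\Sigma)$ vectors, with $\bm\Sigma$ positive definite and $m\ge C_0n$. Put $k=\lfloor0.08m\rfloor$ and $\eta=1/20$. With probability at least $1-8e^{-\kappa_0m}$ over $\mA$, for every $\vc$ with $|C|\le k$ and every starting point, Algorithm~\ref{alg} satisfies
\[
\E\|\ve^{(t)}\|^2\le\Bigl(1-\frac{s_{\min}^2(\mA)}{3200\,\|\mA\|_F^2}\Bigr)^t\|\ve^{(0)}\|^2.
\]
\end{corollary}

\begin{proof}
Write $\mA=\mG\bm\Sigma^{1/2}$ with $\mG$ standard Gaussian, and let $\vz\sim\mathcal N(\vzero,\bm I_m)$. We use Gordon's inequality~\cite{Gordon} with Gaussian concentration, in the following form. If $F$ is a norm on $\R^m$ with $F\le\sqrt m\,\|\cdot\|$, then with probability at least $1-2e^{-s^2/2}$,
\[
\sup_{\|\vy\|=1}|F(\mG\vy)-\E F(\vz)|\le\sqrt m\,(\sqrt n+s).
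\]
Apply this with $s=\sqrt{2\kappa_0m}$ to $\|\cdot\|_{(k)}$, $\|\cdot\|_{(3k)}$, $\|\cdot\|_1$ and $\sqrt m\,\|\cdot\|$. For large $C_0$ and small $\kappa_0$, the deviations are an arbitrarily small multiple of $m$.

We have $\E\|\vz\|_1=m\sqrt{2/\pi}$ and $\E\|\vz\|\le\sqrt m$. The remaining expectations come from the Gaussian tail computation that underlies the LAD threshold in~\cite{DMT}. If $\theta\ge0$ and $\P(|z_1|>\theta)\ge j/m$, then
\[
\E\|\vz\|_{(j)}\le j\theta+m\,\E(|z_1|-\theta)_+\le m\sqrt{2/\pi}\,e^{-\theta^2/2}.
\]
We may take $\theta=1.75$ for $j=k$ and $\theta=1.17$ for $j=3k$. Since $2e^{-1.75^2/2}+e^{-1.17^2/2}<0.94$, we obtain $\delta\ge1/20$. Since $2/\pi>1/2$, we also obtain $\|\mA\vy\|_1^2\ge m\|\mA\vy\|^2/2$ for all $\vy$, and so $\mu^2\ge s_{\min}^2(\mA)/(2\|\mA\|_F^2)$. Theorem~\ref{thm:upper} now applies.
\end{proof}

\section{Conclusions and Discussion}

For exact single-row projections with non-increasing weights, $1/3$ is the sharp constant in the worst-case condition on $\gamma_{3k}$. Below it, twice-clipped inverse weights converge linearly. Above it, there are systems on which no such rule converges in polynomial time, even with full knowledge of the corruption. This bears on the relation between GWRK and IRLS raised in~\cite{GWRK}: in the worst case, weights used as sampling probabilities need a strictly stronger condition than weights used in a least squares solve. The tail of the weighting function also matters. With the median as the only statistic, replacing a cutoff or a Gaussian tail by an inverse-square tail raises the worst-case tolerable fraction from about $\nu^2$ or less to about $\nu$.

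\subsection{Future Work}

Our lower bounds use particular matrices with repeated rows and a specified starting point. They do not say that every matrix with $\gamma_{3k}>1/3$ is hard, and we have not settled the boundary case $\gamma_{3k}=1/3$. They also leave out relaxed or averaged steps, and rules that violate~\eqref{eq:regular}, such as those that permanently discard suspicious rows.

We do not know whether the condition $\beta\lesssim K^{-2}$ in Theorem~\ref{thm:median} is optimal in high dimensions. Finally, Remark~\ref{rem:knowledge} concerns only rules without memory. It would be interesting to know whether a rule with memory can reach $1/3$ without being given $k$.

\end{document}
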